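\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\begin{document}

\title[Untruncated MD in manifold learning]{Recovery of Geodesic Distance from the Untruncated Local Precision Matrix in Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Manifold learning algorithms based on the local Mahalanobis distance (MD) discard the small eigenvalues of the local covariance matrix, either by truncation or by letting noise bury them. We ask which geometry MD measures when these eigenvalues are kept. It is an explicit Riemannian metric, determined by the fundamental forms of odd order. On a compact analytic manifold, MD recovers the geodesic distance if and only if the derivative of the mean curvature vector lies in the second osculating space almost everywhere. For generic embeddings the answer alternates with the ambient dimension $D$. A generic surface is measured correctly for $D\le5$, magnified by exactly $3$ for $9\le D\le14$ and by exactly $6$ for $20\le D\le27$, and distorted anisotropically in between. We give sharp bounds on the distortion, and show that a kernel removes it for every embedding if and only if its sixth moment is infinite. Finally, we determine the metric returned by optimal shrinkage at every scale of high-dimensional noise.

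\smallskip\noindent
Mahalanobis distance, local covariance, mean curvature, optimal shrinkage, large $p$ large $n$
\end{abstract}

\maketitle

\section{INTRODUCTION}

Many datasets recorded in a high-dimensional space depend on only a few parameters, and manifold learning treats them as samples from a low-dimensional manifold. Algorithms such as ISOMAP \cite{TSL} and diffusion maps \cite{CL} assemble a global geometry from distances between nearby points, so their output depends on the local distance supplied to them.

A standard choice is the local Mahalanobis distance (MD), which measures a displacement with the inverse of the covariance matrix of a small neighborhood. Singer and Coifman \cite{SC} showed that MD can undo an unknown nonlinear observation map. This underlies empirical intrinsic geometry \cite{TC} and a recent Wasserstein variant \cite{WLM}. On a curved $d$-dimensional manifold the inversion is delicate. A neighborhood of radius $\epsilon$ produces $d$ eigenvalues of order $\epsilon^2$ and further eigenvalues of order $\epsilon^4$ or smaller \cite{WW,MSWW}; for curves, the leading terms of all of them are known \cite{AAKPD}. Malik, Shen, Wu and Wu \cite[Theorem 8]{MSWW} proved that inverting exactly $d$ eigenvalues recovers the geodesic distance $t$. When more are inverted they obtain order-of-magnitude estimates, which in general give only $t+O(t)$.

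For this reason Gavish, Talmon, Su and Wu \cite{GTSW} define MD on a manifold by truncation, and they attribute the failure of the full pseudo-inverse chiefly to the second fundamental form. They derive an optimal shrinker for the precision matrix under high-dimensional noise of level $\sigma$. They show that it performs the truncation automatically when, in our normalization, $\epsilon^2\ll\sigma\ll\epsilon$. They also point out an odd consequence: if $d$ is unknown, noise appears to be necessary. This suggests a question that we have not found in the literature. \emph{Which geometry does MD measure when nothing is truncated, or when the noise is too weak to do the truncating?}

The mechanism behind the answer is simple. A diagonal entry of a precision matrix is the reciprocal of the variance left in one coordinate after regression on all the others. On a small neighborhood, the tangent coordinates are linear functions of the intrinsic position. Suitably chosen normal coordinates are tiny multiples of homogeneous polynomials of degrees $2,3,\dots$, and regression ignores how tiny they are. The even polynomials are uncorrelated with the tangent coordinates, but the odd ones can explain a fixed fraction of their variance. The bias at short distances therefore starts with the third fundamental form.

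In this paper we compute the limiting metric (Theorem \ref{thm:limit}) and decide when it is the true one. Although the metric involves derivatives of every odd order, a single condition on the mean curvature settles the matter (Theorems \ref{thm:local} and \ref{thm:global}). For generic embeddings, we find the ambient dimensions in which MD is an exact constant multiple of the geodesic metric, and we compute the constant (Theorem \ref{thm:generic}). We then bound the worst distortion (Theorem \ref{thm:worst}) and characterize the kernels that remove it (Theorem \ref{thm:kernel}). In the noisy model, the shrinker of \cite{GTSW} recovers the metric in the wider window $\epsilon^3\ll\sigma\ll\epsilon$, and the lower limit is needed only when the mean curvature condition fails (Theorem \ref{thm:noise} and Corollary \ref{cor:noise}).

The rescaling behind Theorem \ref{thm:limit} comes from approximation theory. The limit of a function space under dilation is the ``least space'' of de Boor and Ron \cite{dBR}, and graded matrices of the same kind govern the flat limit of kernel matrices \cite{BU}. The relation between MD for polynomial features and Christoffel functions is also known \cite{LP}. Our contribution is to work out the geometry that results, with and without noise.

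\section{PROBLEM SETUP}

\subsection{Manifold model}

\begin{assum}
$(M,g)$ is a compact, connected, smooth Riemannian manifold of dimension $d$, without boundary, with geodesic distance $d_g$. It carries a smooth positive density $P$ and is observed through a smooth embedding $\iota:M\to\R^D$.
\end{assum}

We do not require $\iota$ to be isometric. The model thus covers both settings of \cite{GTSW}: a submanifold with its induced metric, and a latent manifold whose balls are seen through an unknown map. We identify $T_xM$ with $\R^d$ by an orthonormal basis, and we write metrics as quadratic forms.

\begin{assum}
The kernel $\kappa:[0,\infty)\to[0,\infty)$ is bounded and nonincreasing, and $\nu(dv)=\kappa(|v|)dv$ is a probability measure on $\R^d$ with $s^2:=\int v_1^2\,d\nu<\infty$.
\end{assum}

Put $k_\nu=\sup\{k\in\mathbb N:\int|v|^{2k}d\nu<\infty\}$. The main case is the \emph{ball kernel}, for which $\nu$ is uniform on the unit ball, $s^2=1/(d+2)$ and $k_\nu=\infty$.

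\begin{defn}
Let $\mu_{x,\epsilon}$ be the probability measure on $M$ proportional to $\kappa(d_g(x,y)/\epsilon)P(y)\,dV(y)$. The \emph{local covariance matrix} $\Sigma_{x,\epsilon}$ is the covariance of $\iota$ under $\mu_{x,\epsilon}$.
\end{defn}

The matrix in \cite{GTSW} is not divided by the mass of the neighborhood, so it carries an extra factor of order $\epsilon^d$.

\subsection{Mahalanobis distance}

\begin{defn}
With $\dagger$ the Moore--Penrose pseudo-inverse, the \emph{untruncated MD} and its infinitesimal version are
\begin{align*}
d_\epsilon^2(x,y)&=s^2\epsilon^2\,(\iota(y)-\iota(x))^\top\Sigma_{x,\epsilon}^\dagger(\iota(y)-\iota(x)),\\
G_{x,\epsilon}(\xi)&=s^2\epsilon^2\,(\iota_*\xi)^\top\Sigma_{x,\epsilon}^\dagger\,\iota_*\xi,\qquad \xi\in T_xM .
\end{align*}
\end{defn}

The factor $s^2\epsilon^2$ makes these formulas exact in Euclidean space. Let $\F$ be the space of functions $b+\langle a,\iota\rangle$ on $M$, with $b\in\R$ and $a\in\R^D$. If $a\in\ker\Sigma_{x,\epsilon}$, then $\langle a,\iota\rangle$ is constant near $x$. Hence $\iota_*\xi$ lies in the range of $\Sigma_{x,\epsilon}$, and the Cauchy--Schwarz inequality gives
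\begin{equation}\label{eq:var}
G_{x,\epsilon}(\xi)=s^2\epsilon^2\max\Big\{df_x(\xi)^2:\ f\in\F,\ \int f^2d\mu_{x,\epsilon}\le1\Big\}.
\end{equation}

\subsection{Higher fundamental forms}

The \emph{osculating space} $E^k_x\subset\R^D$ is the span of the partial derivatives of $\iota$ at $x$ of orders $1,\dots,k$. Set $E^0_x=0$ and $E^\infty_x=\bigcup_kE^k_x$. Let $\Hc_k$ be the space of homogeneous polynomials of degree $k$ on $T_xM$.

If $a\perp E_x^{k-1}$, the Taylor expansion of $\langle a,\iota-\iota(x)\rangle$ at $x$ has no terms of degree less than $k$. Its term of degree $k$ is an element of $\Hc_k$ that does not depend on the chart, and it vanishes exactly when $a\perp E^k_x$. These terms form a subspace
\[
W_k\subset\Hc_k,\qquad \dim W_k=\dim E^k_x-\dim E^{k-1}_x .
\]
Thus $W_1=\Hc_1$, and $W_k$ consists of the components of the $k$-th fundamental form. Put $W_0=\R$ and $W=\bigoplus_{k\ge0}W_k$, so that $\dim W\le D+1$.

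\begin{defn}
The point $x$ is \emph{tame} if $\iota(y)-\iota(x)\in E_x^\infty$ for all $y$ near $x$. It is \emph{regular} if $\dim E^k_y$ is constant near $x$ for each $k\le D+1$.
\end{defn}

The following facts are classical; see \cite{GH} for closure under differentiation.

\begin{lem}\label{lem:reg}
The regular points form a dense open set. Each of them is tame, and there $W$ is closed under differentiation and has degree at most $D$. If $M$ and $\iota$ are analytic, every point is tame and almost every point is regular.
\end{lem}

\begin{proof}
Each $\dim E^k_y$ is bounded, integer valued and lower semicontinuous, so it is locally constant on a dense open set. Near a regular point, $E^k=E^{k+1}$ for some $k\le D$. Derivatives of sections of the bundle $E^k$ then stay in $E^k$, so $E^k$ is a locally constant subspace of $\R^D$. It contains the derivative of $\iota$, and hence contains $\iota(y)-\iota(x)$. This gives tameness and the bound on the degree.

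Let $q\in W_j$, $j\ge2$, come from $a\perp E_x^{j-1}$. Extend $a$ to a smooth section of $(E^{j-1})^\perp$. Differentiating $\langle a,\partial^\alpha\iota\rangle=0$ gives
\[
\langle\partial_ia,\partial^\alpha\iota\rangle=-\langle a,\partial_i\partial^\alpha\iota\rangle,\qquad1\le|\alpha|\le j-1 .
\]
So $\partial_ia\perp E_x^{j-2}$, and the associated element of $W_{j-1}$ is $-\partial_iq$.

In the analytic case, tameness follows from the Taylor series, and each $\dim E^k$ is maximal outside a proper analytic subset.
\end{proof}

\section{THE LIMIT OF THE UNTRUNCATED MAHALANOBIS DISTANCE}

\subsection{Motivating example}

Take $t$ uniform on $[-\epsilon,\epsilon]$ and the curve $(t,at^2,bt^3)$. The second coordinate is uncorrelated with the other two. If $b=0$, the first diagonal entry of the precision matrix is $3/\epsilon^2$, whatever the curvature. If $b\ne0$, it is
\[
\frac{\epsilon^6/7}{\epsilon^8/21-\epsilon^8/25}=\frac{25}{4}\cdot\frac3{\epsilon^2}.
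\]
Curvature alone has no effect, while any nonzero torsion multiplies lengths by $5/2$.

\subsection{The limiting metric}

For $1\le k\le k_\nu$ define
\begin{equation}\label{eq:Gk}
G^{(k)}_x(\xi)=s^2\max\Big\{\partial_\xi q(0)^2:\ q\in\bigoplus_{j\le k}W_j,\ \int q^2d\nu\le1\Big\}.
\end{equation}
Put $G^{(0)}=0$ and $G=G^{(k_\nu)}$. Dropping the even part of $q$ preserves $\partial_\xi q(0)$ and does not increase its norm. The dual quadratic form, whose matrix is the inverse of that of $G^{(k)}_x$, is therefore
\begin{equation}\label{eq:dual}
G_x^{(k)*}(a)=s^{-2}\min\Big\{\int(\langle a,v\rangle+q)^2d\nu:\ q\in\bigoplus_{3\le j\le k,\ j\text{ odd}}W_j\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:chain}
g=G^{(1)}=G^{(2)}\le G^{(3)}=G^{(4)}\le\dots\le G .
\end{equation}

\begin{thm}[Characterization of the limit]\label{thm:limit}
At every tame point, $G_{x,\epsilon}\to G_x$ as $\epsilon\to0$. For the ball kernel, uniformly over compact sets of regular points and over $|\xi|\le\epsilon$,
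\[
G_{x,\epsilon}=G_x+O(\epsilon^2),\qquad
d_\epsilon^2(x,\exp_x\xi)=G_x(\xi)\big(1+O(\epsilon^2+|\xi|^2/\epsilon^2)\big).
\]
\end{thm}

\begin{proof}
Choose an orthonormal basis $e_1,\dots,e_r$ of $E^\infty_x$ with $e_i\in E_x^{k_i}\cap(E_x^{k_i-1})^\perp$, and set
\[
F^\epsilon_i(v)=\epsilon^{-k_i}\langle e_i,\iota(\exp_x\epsilon v)-\iota(x)\rangle .
\]
Then $|F_i^\epsilon(v)|\le C|v|^{k_i}$, and $F_i^\epsilon\to q_i$ locally uniformly with all derivatives, where the $q_i$ with $k_i=k$ form a basis of $W_k$. In the coordinate $v$, inside the cut locus, $\mu_{x,\epsilon}$ becomes $\rho_\epsilon\nu$. Here $\rho_\epsilon\le C$ and $\rho_\epsilon\to1$ locally uniformly.

Given $q=a_0+\sum a_iq_i$ of degree at most $k_\nu$, use $a_0+\sum a_iF_i^\epsilon$, normalized, in \eqref{eq:var}. Dominated convergence gives $\liminf G_{x,\epsilon}(\xi)\ge G_x(\xi)$.

Conversely, take maximizers in \eqref{eq:var}. By tameness they equal $a_0^\epsilon+\sum a_i^\epsilon F_i^\epsilon$ on any fixed $v$-ball once $\epsilon$ is small. The coefficients are bounded, because $\kappa$ is bounded below near $0$ and $1,q_1,\dots,q_r$ are linearly independent. Any subsequential limit $q\in W$ satisfies $\int q^2d\nu\le1$ by Fatou's lemma. The mean of $q^2$ over a sphere of large radius $R$ is of order $R^{2\deg q}$, so $\deg q\le k_\nu$. Hence $\limsup G_{x,\epsilon}(\xi)\le G_x(\xi)$.

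For the ball kernel and small $\epsilon$, the range of $\Sigma_{x,\epsilon}$ is $E^\infty_x$. In the basis $(e_i)$,
\begin{equation}\label{eq:graded}
\Sigma_{x,\epsilon}=\Lambda\Gamma_\epsilon\Lambda,\quad \Lambda=\diag(\epsilon^{k_i}),\quad
\Gamma_\epsilon=\Cov_{\rho_\epsilon\nu}(F^\epsilon)\to\Gamma_0=\Cov_\nu(q_1,\dots,q_r)>0 .
\end{equation}
The coordinates of $z=\iota_*\xi$ are $z_i=\partial_\xi q_i(0)$, and they vanish unless $k_i=1$. Therefore
\[
G_{x,\epsilon}(\xi)=s^2z^\top\Gamma_\epsilon^{-1}z,\qquad
d^2_\epsilon(x,\exp_x\epsilon v)=s^2\epsilon^2F^\epsilon(v)^\top\Gamma_\epsilon^{-1}F^\epsilon(v).
\]

Near a regular point the basis can be chosen smoothly in $x$, so the following expansions are locally uniform. We have $F_i^\epsilon=q_i+\epsilon\tilde q_i+O(\epsilon^2)$ with $\tilde q_i\in\Hc_{k_i+1}$, and $\rho_\epsilon=1+\epsilon\langle\nabla\log P(x),v\rangle+O(\epsilon^2)$. By the symmetry of $\nu$, the $(i,j)$ entry of $\Gamma_\epsilon$ equals that of $\Gamma_0$ up to $O(\epsilon^2)$ if $k_i+k_j$ is even, and it is $O(\epsilon)$ otherwise. Block inversion shows that the inverses are related in the same way. This proves the first estimate.

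For the second, put $v=\xi/\epsilon$. The coordinates of $F^\epsilon(v)$ of odd degree are $z_i/\epsilon+O(\epsilon|v|^2+|v|^3)$, and those of even degree are $O(|v|^2)$. The relative error is thus $O(\epsilon^2+\epsilon|v|+|v|^2)$.
\end{proof}

If $\iota$ is isometric, replacing geodesic balls by Euclidean balls changes $\rho_\epsilon\nu$ by $O(\epsilon^2)$ in total variation, and the theorem is unaffected. The restriction to $|\xi|\ll\epsilon$ matters: at distances comparable to $\epsilon$, the forms of even order contribute too.

\section{RECOVERY OF THE GEODESIC DISTANCE UNDER THE NOISELESS MODEL}

\subsection{Exact recovery}

Let $H=\Delta_g\iota:M\to\R^D$, and consider the condition
\begin{equation}\label{eq:H}
dH_x(T_xM)\subset E^2_x. \tag{H}
\end{equation}
For an isometric embedding, $H$ is the mean curvature vector. Condition \eqref{eq:H} then says that its normal derivatives lie in the span of the second fundamental form.

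\begin{thm}\label{thm:local}
Suppose $k_\nu\ge3$.
\begin{enumerate}
\item[(a)] $G_x^{(3)}=g_x$ if and only if \eqref{eq:H} holds at $x$.
\item[(b)] On an open set $U$ of regular points, $G=g$ if and only if \eqref{eq:H} holds on $U$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Delta$ be the Euclidean Laplacian on $T_xM$. The spherical mean of an element of $\Hc_{2j+2}$ is a positive multiple of its image under $\Delta^{j+1}$ (Pizzetti's formula). For $q\in\Hc_{2j+1}$ we have $\Delta^{j+1}(v_iq)=2(j+1)\partial_i\Delta^jq$. So $q$ is orthogonal to all linear functions exactly when the linear function $\Delta^jq$ vanishes. By \eqref{eq:dual},
\begin{equation}\label{eq:crit}
G_x^{(k)}=g_x\iff\Delta^jW_{2j+1}=0\ \text{ whenever }3\le2j+1\le k .
\end{equation}

Let $a\perp E^2_x$, and let $q$ be the cubic term of $\langle a,\iota\rangle$. In normal coordinates, $\langle a,H\rangle=\Delta q+O(|v|^2)$. Thus $\Delta q(v)=\langle a,dH_x(v)\rangle$. Together with \eqref{eq:crit} this proves (a), and by \eqref{eq:chain} it also proves necessity in (b).

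Now assume \eqref{eq:H} on $U$. Since $E^2$ has locally constant rank, in normal coordinates around $x\in U$ there are smooth functions $b_i^\alpha$ with $\partial_iH=\sum_{1\le|\alpha|\le2}b_i^\alpha\partial^\alpha\iota$. Every $f\in\F$ therefore solves
\[
\partial_i\Delta_gf=\sum_{1\le|\alpha|\le2}b_i^\alpha\,\partial^\alpha f,\qquad i=1,\dots,d .
\]
Suppose $f=q+O(|v|^{k+1})$ with $q\in W_k$ and $k\ge3$. The right side is $O(|v|^{k-2})$, and the left side is $\partial_i\Delta q+O(|v|^{k-2})$. As $\partial_i\Delta q$ is homogeneous of degree $k-3$, it vanishes. Since $\Delta q$ is homogeneous of positive degree, $\Delta q=0$. Hence every $W_k$ with $k\ge3$ consists of harmonic polynomials, and \eqref{eq:crit} gives $G_x=g_x$.
\end{proof}

Condition \eqref{eq:H} holds at every regular point of a hypersurface, because there $E^3=E^2$. In any codimension it holds for submanifolds with parallel mean curvature, including all minimal submanifolds of spheres. For these manifolds no truncation is needed, however many small eigenvalues there are. For a curve, \eqref{eq:H} holds near a regular point exactly when the curve is planar there.

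We next pass to global distances, where paths may have to cross points that are not regular. Let $\dist_\epsilon(x,y)$ be the infimum of $\int G_{\gamma(t),\epsilon}(\dot\gamma(t))^{1/2}dt$ over piecewise smooth paths from $x$ to $y$. This is the continuum version of ISOMAP with Mahalanobis edge lengths.

\begin{thm}\label{thm:global}
Let $M$, $g$ and $\iota$ be analytic, and use the ball kernel. The following are equivalent:
\begin{enumerate}
\item[(a)] $\dist_\epsilon\to d_g$ uniformly on $M\times M$;
\item[(b)] \eqref{eq:H} holds at every regular point;
\item[(c)] \eqref{eq:H} holds on some nonempty open set.
\end{enumerate}
\end{thm}

\begin{proof}
The dimensions of $E^2$ and of $E^2+dH(TM)$ are maximal outside a proper analytic subset, and $\dim E^2$ is maximal at regular points. Both (b) and (c) say that the two maxima agree.

We claim that, uniformly on $M$ as $\epsilon\to0$,
\begin{equation}\label{eq:unif}
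(1-o(1))\,g_x\le G_{x,\epsilon}\le Cg_x .
\end{equation}
For the lower bound, let $|\xi|=1$ and take $f\in\F$ with $f(x)=0$ and $df_x=\langle\xi,\cdot\rangle$. Its $C^2$ norm can be bounded independently of $x$ and $\xi$. Then $\int f^2d\mu_{x,\epsilon}=s^2\epsilon^2(1+O(\epsilon))$, and \eqref{eq:var} applies.

For the upper bound we use a standard doubling argument for analytic families; compare \cite{RY}. If the bound fails, there are $x_n\to x$, $\epsilon_n\to0$ and $f_n\to f\ne0$ in $\F$ such that
\[
\epsilon_n|df_n(x_n)|\big/\|f_n\|_{L^2(\mu_{x_n,\epsilon_n})}\to\infty .
\]
In an analytic chart at $x$, all elements of $\F$ extend holomorphically to a fixed complex ball. Let $h_n(r)$ be the maximum of $|f_n|$ on the complex ball of radius $r$ about $x_n$. By Hadamard's three circles theorem on complex lines, $\log h_n$ is convex in $\log r$. Since $f$ does not vanish identically near $x$, for a small fixed $r_0$ and large $n$,
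\[
h_n(2r)/h_n(r)\le h_n(2r_0)/h_n(r_0)\le C\qquad(r\le r_0).
\]
Choose $a>0$ so that the real chart ball of radius $a\epsilon_n$ about $x_n$ lies in the geodesic ball of radius $\epsilon_n$. The functions $f_n(x_n+a\epsilon_n\zeta)/h_n(a\epsilon_n)$ are bounded by $C$ on $|\zeta|\le2$ and have maximum modulus $1$ on $|\zeta|\le1$. A subsequence converges locally uniformly to a nonzero holomorphic function. Along it, the gradients at $0$ are bounded and the $L^2$ norms on the real unit ball are bounded below. This is a contradiction, and \eqref{eq:unif} follows.

Assume (b). Any path can be perturbed, with fixed endpoints and an arbitrarily small change of length, so that it spends zero time outside the regular set. Indeed, split it into pieces lying in charts, and add $\phi(t)u$ to each piece, where $\phi$ is positive except at the endpoints of the piece. By Lemma \ref{lem:reg} and Fubini's theorem, almost every small $u\in\R^d$ works. Along such a path, Theorems \ref{thm:limit} and \ref{thm:local} and dominated convergence show that the $G_\epsilon$-length tends to the $g$-length. With \eqref{eq:unif} this gives $\dist_\epsilon\to d_g$. The convergence is uniform because $\dist_\epsilon\le C^{1/2}d_g$.

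If (b) fails at a regular point $x$, then $G_x(\xi)>1$ for some unit vector $\xi$. Near $x$ the metric $G$ is continuous and $G_\epsilon\to G$ uniformly. Hence $\lim_{\epsilon\to0}\dist_\epsilon(x,\exp_xt\xi)=tG_x(\xi)^{1/2}+o(t)$, which exceeds $t$ for small $t>0$.
\end{proof}

\subsection{Recovery up to scale for generic embeddings}

In this subsection and the next we use the ball kernel. Put
\[
N_k=\binom{d+k}{d}-1,\qquad c_m=\prod_{i=1}^m\Big(1+\frac{d+2}{2i}\Big)=\binom{m+1+d/2}{m}.
\]

\begin{lem}\label{lem:muntz}
For a finite set $J$ of odd integers greater than $1$,
\[
s^{-2}\min_{q\in\bigoplus_{j\in J}\Hc_j}\int(\langle a,v\rangle+q)^2d\nu=|a|^2\prod_{j\in J}\Big(\frac{j-1}{j+d+1}\Big)^2 .
\]
For $J=\{3,5,\dots,2m+1\}$ this equals $|a|^2/c_m^2$.
\end{lem}

\begin{proof}
Consider the orthogonal projection onto the functions $\phi(|v|)\langle a,v\rangle$. It fixes $\langle a,v\rangle$, and it maps $\Hc_j$ onto the multiples of $|v|^{j-1}\langle a,v\rangle\in\Hc_j$. The problem thus reduces to approximating $r$ by the powers $r^j$, $j\in J$, in $L^2([0,1],r^{d-1}dr)$. The classical M\"untz formula \cite[Section 4.2]{BE} states that in $L^2[0,1]$ the distance from $r^\alpha$ to the span of the $r^{\alpha_j}$ is $\|r^\alpha\|\prod_j|\alpha_j-\alpha|/(\alpha_j+\alpha+1)$. Take $\alpha=(d+1)/2$ and $\alpha_j=j+(d-1)/2$.
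\end{proof}

\begin{thm}\label{thm:generic}
Let $g$ be either a fixed metric or the metric induced by $\iota$. For a residual set of embeddings $\iota:M\to\R^D$ in the $C^\infty$ topology, the following hold on an open set of regular points of full measure.
\begin{enumerate}
\item[(a)] If $N_{2m+1}\le D\le N_{2m+2}$ with $m\ge0$, then $G=c_m^2g$.
\item[(b)] If $N_{2m}<D<N_{2m+1}$ with $m\ge1$, then $c_{m-1}^2g\le G\le c_m^2g$, and $G_x$ is not a multiple of $g_x$ at any point of this set.
\end{enumerate}
If $N_{2m+1}+d\le D\le N_{2m+2}-d$, the set is all of $M$, and $\dist_\epsilon=(c_m+O(\epsilon^2))\,d_g$.
\end{thm}

\begin{proof}
Let $k$ be the least integer with $N_k\ge D$. In a chart, the derivatives of $\iota$ of orders $1,\dots,j$ form a $D\times N_j$ matrix with range $E^j_x$. Let $Z$ be the set of $k$-jets for which one of these matrices has less than full rank. It is algebraic, of codimension $\min_{1\le j\le k}|D-N_j|+1$.

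Suppose the jet at $x$ lies outside $Z$. Then $x$ is regular, $W_j=\Hc_j$ whenever $N_j\le D$, and $W_j=0$ for $j>k$. Formula \eqref{eq:dual} and Lemma \ref{lem:muntz} give (a) and the inequalities in (b).

In case (b) we have $k=2m+1$ and $0<\dim W_k<\dim\Hc_k$, which forces $d\ge2$. Work in $L^2(\nu)$ modulo the sum of the $\Hc_j$ with $j$ odd and $3\le j<k$, using the quotient inner product. Let $Ta$ be the orthogonal projection of $\langle a,v\rangle$ onto $\Hc_k$ in this quotient. By Lemma \ref{lem:muntz},
\[
\|Ta\|^2=s^2(c_{m-1}^{-2}-c_m^{-2})|a|^2,\qquad
G_x^*(a)=c_{m-1}^{-2}|a|^2-s^{-2}\|\operatorname{proj}_{W_k}Ta\|^2 .
\]
For orthonormal $u_1,u_2\in T_xM$, the vectors $Tu_1$ and $Tu_2$ are therefore nonzero and orthogonal. There is a subspace $W_k$ of the required dimension that contains $Tu_1$ and is orthogonal to $Tu_2$. For this subspace, $G_x^*(u_1)\ne G_x^*(u_2)$.

This subspace is realized by a jet outside $Z$ with any prescribed injective first derivative. Take as components a basis of $\Hc_1\oplus\dots\oplus\Hc_{k-1}\oplus W_k$, and compose with a linear automorphism of $\R^D$. Once the first derivative is fixed, so is $g_x$. Outside $Z$, the difference $G_x^*(u_1)-G_x^*(u_2)$ is then a rational function of the higher derivatives, because the projection onto the range of a matrix of constant rank is rational in its entries. We have shown that this function is not identically zero.

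Consequently the jets with $G_x\propto g_x$ lie in a closed semialgebraic set $Z'$ of positive codimension. When $g$ is fixed, we express the jets in a smooth orthonormal frame, so that $Z'$ does not depend on $x$. In case (a), put $Z'=\emptyset$.

The set $Z\cup Z'$ is a finite union of submanifolds of positive codimension. Thom's theorem \cite[Theorem II.4.9]{GG} states that the maps whose jets are transverse to a given submanifold of the jet space form a residual set. Apply it to these submanifolds over finitely many charts. The preimage of $Z\cup Z'$ is then a closed null set, and it is empty if the codimension exceeds $d$. In that case Theorem \ref{thm:limit} holds uniformly on $M$, which gives the last claim.
\end{proof}

For surfaces, the factor by which MD multiplies lengths is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$D$&3--5&6--8&9--14&15--19&20--27\\\hline
factor&1&anisotropic&3&anisotropic&6
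\end{tabular}
\end{center}
Since $c_m/c_{m-1}=1+(d+2)/(2m)$, the anisotropy in case (b) is $O(D^{-1/d})$. Thus, for generic embeddings of large dimension, the limit of the untruncated MD is nearly proportional to the geodesic metric, with a factor of order $D^{1/2+1/d}$.

\subsection{The worst distortion}

\begin{thm}\label{thm:worst}
At every tame point, $g\le G\le c_{D-d}^2\,g$. At every regular point, $G\le C_dD^3g$, where $C_d$ depends only on $d$. The constant $c_{D-d}^2$ is attained, and the order $D^3$ cannot be improved.
\end{thm}

\begin{proof}
At most $D-d$ of the spaces $W_3,W_5,\dots$ are nonzero. Enlarge each of these to $\Hc_j$ and apply Lemma \ref{lem:muntz}. The ratio $(j+d+1)/(j-1)$ decreases in $j$, which gives the first bound. Equality holds in the direction $v_1$ at the origin of the graph of $(v_1|v|^2,\dots,v_1|v|^{2(D-d)})$.

At a regular point, $W$ is invariant under dilations because it is graded, and under translations by Lemma \ref{lem:reg}. The function $\max\{q(v)^2:q\in W,\ \|q\|_{L^2(\nu)}\le1\}$ is the sum of the squares of an orthonormal basis, so its $\nu$-mean is $\dim W\le D+1$. It is therefore at most $D+1$ at some point $v_0$ of the unit ball. For $|u|\le1/2$, apply this to $v\mapsto q(u+(v-v_0)/4)$ to get
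\[
q(u)^2\le4^d(D+1)\|q\|_{L^2(\nu)}^2 .
\]
Since $\deg q\le D$, Bernstein's inequality gives $|\partial_\xi q(0)|\le2D\max_{|t|\le1/2}|q(t\xi)|$. This proves the second bound.

For sharpness, take the graph of $(v_1^2,\dots,v_1^{D-d+1})$. The origin is regular, and $W$ contains all polynomials in $v_1$ of degree at most $D-d+1$. The density of $v_1$ under $\nu$ is bounded and supported in $[-1,1]$. By \eqref{eq:Gk}, $G$ in the direction $v_1$ is at least a constant times $c_m^2$, evaluated in dimension one with $m=\lfloor(D-d)/2\rfloor$. This is of order $D^3$.
\end{proof}

\subsection{Kernels that remove the distortion}

Truncation requires a rank or a threshold, and it breaks the exact invariance of MD under invertible linear maps of $\R^D$. A change of kernel avoids both drawbacks.

\begin{thm}\label{thm:kernel}
We have $G_{x,\epsilon}\to g_x$ at every tame point of every embedding if and only if $\int|v|^6d\nu=\infty$. For $\kappa(r)\propto(1+r^2)^{-(d+\alpha)/2}$ with $2<\alpha<6$, every smooth embedding satisfies
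\[
G_{x,\epsilon}=g_x+O(\epsilon^{2-|\alpha-4|})
\]
uniformly on all of $M$, with an extra factor $\log^2(1/\epsilon)$ in the error if $\alpha=4$.
\end{thm}

\begin{proof}
If the sixth moment is infinite, then $k_\nu\le2$, and Theorem \ref{thm:limit} and \eqref{eq:chain} apply. Otherwise, \eqref{eq:crit} shows that convergence to $g_x$ fails at the origin of the graph of $v_1|v|^2$.

For the second claim, let $\delta=\epsilon^{\min(\alpha,4)}$, multiplied by $\log(1/\epsilon)$ if $\alpha=4$. Then $\int d_g(x,y)^4d\mu_{x,\epsilon}(y)=O(\delta)$. Fix a norm on $\F$, and let $f,h\in\F$ vanish at $x$. Expand in normal coordinates on a ball of fixed radius. The odd terms integrate to zero, and the region outside the ball contributes $O(\epsilon^\alpha)$. The means of $f$ and $h$ are thus $O(\epsilon^2)$ times their norms, and
\[
\Cov(f,h)=s^2\epsilon^2\langle df_x,dh_x\rangle+O(\delta)\|f\|\|h\| .
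\]
Moreover, $\mu_{x,\epsilon}\ge c\epsilon^\alpha dV$, so $\Var(h)\ge c'\epsilon^\alpha\|h\|^2$.

By \eqref{eq:var}, the dual form is $G^*_{x,\epsilon}(a)=(s\epsilon)^{-2}\min\{\Var(f):f\in\F,\ df_x=a\}$. For $|a|=1$, fix $f_a$ of bounded norm with $f_a(x)=0$ and differential $a$. Then $\Var(f_a)=s^2\epsilon^2+O(\delta)$. If $h(x)=0$ and $dh_x=0$, then
\[
\Var(f_a+h)-\Var(f_a)\ge-C\delta\|h\|+c'\epsilon^\alpha\|h\|^2\ge-C'\delta^2\epsilon^{-\alpha}.
\]
Hence $G^*_{x,\epsilon}(a)=1+O(\delta\epsilon^{-2}+\delta^2\epsilon^{-\alpha-2})$, which is the stated rate.
\end{proof}

\section{EXTENSION TO HIGH DIMENSIONAL NOISY OBSERVATIONS}

We return to the ball kernel and to the noisy model of \cite{GTSW}. As there, the manifold lies in a subspace $\R^D\subset\R^p$ of fixed dimension, and the true neighbors and the noise level are known.

\begin{assum}\label{ass:noise}
We observe $y_i=\iota(x_i)+\sigma\zeta_i\in\R^p$ for $i=1,\dots,n$, where $x_i\sim\mu_{x,\epsilon}$ and $\zeta_i\sim\mathcal N(0,I_p)$ are all independent and $x$ is a fixed tame point. As $n\to\infty$, we have $p/n\to\beta\in(0,\infty)$ and $\epsilon\to0$, while $\sigma=\sigma_n>0$ is arbitrary.
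\end{assum}

Let $S_n$ be the centered sample covariance with divisor $n-1$, and put $\lambda_+=(1+\sqrt\beta)^2$. For $\lambda>\lambda_+$, let $\ell(\lambda)>\sqrt\beta$ solve $\lambda=(1+\ell)(1+\beta/\ell)$. The optimal shrinker of \cite{GTSW} is $\eta(\lambda)=1/\ell(\lambda)$ for $\lambda>\lambda_+$, and $\eta(\lambda)=0$ otherwise. It gives the precision estimate and the metric
\[
M_n=\sigma^{-2}\eta(S_n/\sigma^2),\qquad \widehat G_n(\xi)=s^2\epsilon^2(\iota_*\xi)^\top M_n\,\iota_*\xi .
\]
Define $\omega(\ell)=(\ell^2-\beta)/(\ell^2+\beta\ell)$ for $\ell>\sqrt\beta$, and $\omega(\ell)=0$ otherwise. This is the limiting squared cosine between sample and population eigenvectors \cite{Paul}. It is continuous and nondecreasing on $[0,\infty]$, with $\omega(\infty)=1$.

\subsection{Shrinkage with spikes of different orders}

The spikes now differ by powers of $\epsilon$, so we need a relative form of the fixed-spike theory. We obtain it from the spectral measure in the spike directions, an approach used for fixed spikes in \cite{Noiry}. Write $\Sigma=\Sigma_{x,\epsilon}$.

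\begin{lem}\label{lem:rmt}
Under Assumption \ref{ass:noise}, $\|\Sigma^{1/2}M_n\Sigma^{1/2}-\omega(\Sigma/\sigma^2)\|_{\mathrm{op}}\to0$ in probability.
\end{lem}

\begin{proof}
Rescale and rotate so that $\sigma=1$ and $\Sigma=\diag(\ell_1,\dots,\ell_r)\oplus0$. It suffices to treat subsequences along which each $\ell_i$ has a limit in $[0,\infty]$. Put $C=\diag(1+\ell_i)$ and $N=n-1$. After centering, $S_n=YY^\top/N$ with $Y\in\R^{p\times N}$. Write the first $r$ rows of $Y$ as $C^{1/2}A$. The other rows form a standard Gaussian matrix $B$ independent of $A$. By \eqref{eq:graded} the whitened signal is bounded uniformly in $\epsilon$, so $AA^\top/N\to I_r$ in probability.

Fix $w>0$ and let $R=(B^\top B/N+w)^{-1}$. The Mar\v cenko--Pastur theorem \cite{BS} gives $N^{-1}\operatorname{tr}R\to\theta(w)$, the positive solution of
\begin{equation}\label{eq:MP}
w=1/\theta-\beta/(1+\theta).
\end{equation}
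The matrix $R$ is bounded, orthogonally invariant and independent of $A$, so $ARA^\top/N\to\theta(w)I_r$ in probability. Let $[\,\cdot\,]$ denote the upper left $r\times r$ block. The Schur complement formula gives
\[
C^{1/2}[(S_n+w)^{-1}]C^{1/2}=w^{-1}\big(C^{-1}+ARA^\top/N\big)^{-1}.
\]
The right side converges to the diagonal matrix with entries
\[
\Phi_\ell(w)=\frac1{w\,((1+\ell)^{-1}+\theta(w))},
\]
where $\ell$ runs over the limits of the $\ell_i$.

Define a positive matrix-valued measure $\pi_n$ on $[0,\infty]$ by
\[
\int\phi\,d\pi_n=C^{1/2}[\phi(S_n)(1+S_n)^{-1}]C^{1/2}.
\]
We have proved convergence for $\phi(\lambda)=(1+\lambda)/(w+\lambda)$. These functions include the constant $1$ and span a dense subspace of the continuous functions on $[0,\infty]$. So $\pi_n$ converges weakly in probability to a diagonal measure, whose entries $\pi^\ell$ satisfy $\int\frac{1+\lambda}{w+\lambda}d\pi^\ell=\Phi_\ell(w)$.

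We read off $\pi^\ell$ on $[\lambda_+,\infty]$ by Stieltjes inversion. As $\lambda$ runs over $(\lambda_+,\infty)$, the continuation $\theta(-\lambda)$ is real and increases from $-1/(1+\sqrt\beta)$ to $0$. The only mass in this interval comes from a pole at $\theta=-1/(1+\ell)$. The pole exists when $\sqrt\beta<\ell<\infty$, and it lies at $\lambda=(1+\ell)(1+\beta/\ell)$. By \eqref{eq:MP}, its residue gives
\[
(1+\lambda)\pi^\ell(\{\lambda\})=\frac1\lambda\Big(\frac1{\theta^2}-\frac\beta{(1+\theta)^2}\Big)=(1+\ell)\,\omega(\ell).
\]
There is no atom at $\lambda_+$, since \eqref{eq:MP} implies $\Phi_\ell(-\lambda)=O((\lambda-\lambda_+)^{-1/2})$. The mass at infinity is $\lim_{w\to\infty}\Phi_\ell(w)$, which is $1$ if $\ell=\infty$ and $0$ otherwise.

The function $(1+\lambda)\eta(\lambda)$ is bounded, tends to $1$ at infinity, and is continuous except at $\lambda_+$. Integrating it shows that $C^{1/2}[M_n]C^{1/2}$ converges to the diagonal matrix with entries $(1+1/\ell)\omega(\ell)$, read as $0$ at $\ell=0$. Multiplying on both sides by $\diag((\ell_i/(1+\ell_i))^{1/2})$ completes the proof.
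\end{proof}

\subsection{The metric at each noise level}

Partition $\Gamma_0$ in \eqref{eq:graded} and $z=\iota_*\xi$ by degree, and omit the subscript $0$ from the blocks. Set
\[
A_k=\Gamma_{k,k}-\Gamma_{k,<k}\Gamma_{<k,<k}^{-1}\Gamma_{<k,k},\qquad
b_k=z_k-\Gamma_{k,<k}\Gamma_{<k,<k}^{-1}z_{<k},
\]
where empty blocks contribute zero. Block inversion gives
\begin{equation}\label{eq:incr}
G_x^{(k)}(\xi)-G_x^{(k-1)}(\xi)=s^2\,b_k^\top A_k^{-1}b_k .
\end{equation}
In particular, $b_k=0$ for even $k$.

\begin{thm}\label{thm:noise}
Under Assumption \ref{ass:noise}, the following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\epsilon^{2m+3}\ll\sigma\ll\epsilon^{2m+1}$ for an integer $m\ge0$, then $\widehat G_n\to G_x^{(2m+1)}$.
\item[(b)] If $\sigma/\epsilon^k\to\tau\in(0,\infty)$ for an integer $k\ge1$, then
\[
\widehat G_n(\xi)\to G_x^{(k-1)}(\xi)+s^2\,b_k^\top A_k^{-1}\omega(A_k/\tau^2)\,b_k .
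\]
\end{enumerate}
\end{thm}

\begin{proof}
For $\phi$ continuous on $[0,\infty]$ with $\phi(0)=0$, put
\[
\Psi_\sigma(\phi)=s^2\epsilon^2z^\top\Sigma^\dagger\phi(\Sigma/\sigma^2)z,
\qquad\text{so that}\qquad|\Psi_\sigma(\phi)|\le G_{x,\epsilon}(\xi)\sup|\phi| .
\]
The vector $\epsilon(\Sigma^\dagger)^{1/2}z$ is bounded by Theorem \ref{thm:limit}. Lemma \ref{lem:rmt} therefore gives $\widehat G_n(\xi)=\Psi_\sigma(\omega)+o_P(1)$.

Assume $\sigma/\epsilon^k\to\tau$. For $\phi_w(\lambda)=\lambda/(\lambda+w)$ with $w>0$, \eqref{eq:graded} yields
\[
\Psi_\sigma(\phi_w)=s^2z^\top(\Gamma_\epsilon+w\sigma^2\Lambda^{-2})^{-1}z .
\]
The diagonal entries of $\sigma^2\Lambda^{-2}$ tend to $0$ in degrees below $k$, to $\tau^2$ in degree $k$, and to infinity in higher degrees. By block inversion, the limit is $G_x^{(k-1)}(\xi)+s^2b_k^\top(A_k+w\tau^2)^{-1}b_k$. The $\phi_w$ span a dense subspace of the continuous functions on $[0,\infty]$ that vanish at $0$. So for every such $\phi$,
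\[
\Psi_\sigma(\phi)\to\phi(\infty)\,G_x^{(k-1)}(\xi)+s^2b_k^\top A_k^{-1}\phi(A_k/\tau^2)b_k .
\]
Taking $\phi=\omega$ proves (b).

For (a), note that $\Psi_\sigma(\omega)$ is nonincreasing in $\sigma$. Compare $\sigma$ with $\tau\epsilon^{2m+1}$ and let $\tau\to0$. By (b) and \eqref{eq:incr}, the lower limit is at least $G_x^{(2m+1)}(\xi)$. Compare $\sigma$ with $\tau\epsilon^{2m+3}$ and let $\tau\to\infty$. The upper limit is at most $G_x^{(2m+2)}(\xi)$. The two bounds agree by \eqref{eq:chain}.
\end{proof}

\begin{cor}\label{cor:noise}
Under Assumption \ref{ass:noise}, $\widehat G_n\to g_x$ in probability whenever $\epsilon^3\ll\sigma\ll\epsilon$. If $x$ is regular and \eqref{eq:H} holds near $x$, the same is true for every $\sigma\ll\epsilon$. If \eqref{eq:H} fails at $x$, it is false for every $\sigma\ll\epsilon^3$.
\end{cor}

\begin{proof}
The first claim is Theorem \ref{thm:noise}(a) with $m=0$. If $\sigma\ll\epsilon^k$, the comparison in the preceding proof and the bound $\omega\le1$ place every limit point of $\Psi_\sigma(\omega)$ between $G_x^{(k)}(\xi)$ and $G_x(\xi)$. Apply Theorem \ref{thm:local} with $k=1$ and with $k=3$.
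\end{proof}

Even when \eqref{eq:H} fails, weak noise need not damage the shape of the metric. For a generic embedding with $D\ge N_{2m+1}$, we have $W_j=\Hc_j$ for $j\le2m+1$ at almost every point. The limit in Theorem \ref{thm:noise}(a) is then exactly $c_m^2g$, and only the unit of length changes.

\section{APPLICATION TO A FLAT TORUS}

The following example can be computed in closed form. Give the torus $(\R/2\pi\mathbb Z)^2$ the metric $g=dt_1^2+dt_2^2$, and embed it isometrically by
\[
\iota_\delta(t_1,t_2)=\big(\cos\delta\;e^{it_1},\ \tfrac12\sin\delta\;e^{2it_1},\ e^{it_2}\big)\in\mathbb C^3=\R^6,\qquad0\le\delta<\pi/2 .
\]
At $\delta=0$ we have $H=-\iota_0$, so \eqref{eq:H} holds and $G=g$.

For $\delta>0$, every point is regular and $W$ is spanned by $1,v_1,v_2,v_1^2,v_2^2,v_1^3,v_1^4$. On the unit disk, the second, fourth and sixth moments of $v_1$ are $1/4$, $1/8$ and $5/64$. For the ball kernel, \eqref{eq:dual} gives
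\[
G=5\,dt_1^2+dt_2^2 .
\]
An arbitrarily small isometric deformation thus turns the square torus, as seen by MD in the limit, into a rectangular torus with aspect ratio $\sqrt5$. The kernels of Theorem \ref{thm:kernel} restore the square.

The component of $\partial_1^3\iota_\delta$ orthogonal to $E^2$ has length $\frac32\sin2\delta$. Hence the cubic among the $q_i$ is $\pm\frac14\sin(2\delta)v_1^3$, and $A_3=\sin^2(2\delta)/1024$. At the noise level $\sigma=\tau\epsilon^3$, Theorem \ref{thm:noise}(b) gives
\[
\widehat G_n\to\Big(1+4\,\omega\Big(\frac{\sin^22\delta}{1024\,\tau^2}\Big)\Big)dt_1^2+dt_2^2 .
\]
At this scale, optimal shrinkage returns the true metric exactly when $\tau\ge\sin(2\delta)/(32\beta^{1/4})$.

\section{CONCLUSIONS}

The untruncated local MD has a definite limiting geometry, determined by the fundamental forms of odd order. The ambient dimension, the tail of the kernel and the noise level each limit the orders that contribute. The mean curvature condition \eqref{eq:H} decides whether any such limit is needed to recover the true metric, and so it identifies the manifolds on which the noise in \cite{GTSW} is necessary for that purpose.

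Our results concern clean displacements that are short compared with the radius of the neighborhood, on manifolds without boundary, with $D$ fixed. At a boundary point the neighborhood is not symmetric, so the cancellation of the even orders is no longer available. That case, and the joint limit in which $D$ grows as $\epsilon\to0$, are not treated here.

\end{document}
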